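# On the Length of Blahut's Iteration for Rate-Distortion Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Csiszár proved that the distributions generated by Blahut's algorithm converge when the reproducing alphabet is finite. We show that the sum of the variational distances between successive iterates then has a bound independent of the source, the loss matrix, and the slope. For $m$ reproducing letters and a uniform start, this length is at most $44(m2^m\log m)^{1/2}$, and exponential growth does occur. More precisely, for $r\le\infty$ source letters and $\mu=\min(r,m)\ge128$, the worst-case length from a uniform start is $(2m/\mu)^{\Theta(\mu)}$. For bounded losses we also give a bound that depends on the slope times the largest loss, but not on the starting distribution.

## I. INTRODUCTION

In [1], Csiszár showed that the distributions produced by Blahut's algorithm [2] converge to an optimal one whenever the reproducing alphabet is finite. His argument, related to Arimoto's [3] and later generalized with Tusnády [4], also bounds the error in the objective by $(\log m)/n$ after $n$ steps from the uniform distribution on $m$ letters. This bound holds for every source and loss matrix. The convergence of the distributions, in contrast, is obtained by compactness and comes with no estimate.

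Later work gives rates that depend on the particular problem. Examples are the spectral analyses of Agmon *et al.* [5] and Wang [6] and, for channel capacity, the results of Nakagawa *et al.* [7]. Such dependence is unavoidable: with one source letter and two nearly equal losses, the iterates move arbitrarily slowly. One can still ask for a uniform bound on how *far* they move.

For Euclidean gradient and proximal methods, bounds of this kind follow from the theory of self-contracted curves [8]–[10]. Blahut's iteration is governed instead by a divergence that is singular at the boundary of the simplex. For such geometries, Chen, Fan, and So [11] recently obtained convergence of iterates, and finite length of the associated flow, under hypotheses of Kurdyka–Łojasiewicz type.

We shall bound the length of Blahut's sequence by the alphabet sizes and the smallest starting probability alone (Theorem 1). No uniqueness or nondegeneracy is assumed, and Theorem 1 of [1] follows. For bounded losses, dependence on the start can be exchanged for dependence on the slope times the largest loss (Theorem 2). Finally, a construction shows that the exponent in these bounds is right up to a constant factor (Theorem 3). We know of no earlier upper or lower bounds of this kind for the algorithm.

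## II. PRELIMINARIES

Let the source have $r\le\infty$ letters, with probabilities $p_j>0$, and let there be $m$ reproducing letters, $2\le m<\infty$. Fix a slope $s\le0$ and finite losses $\rho_{jk}\ge0$. Adding a constant to a row of losses does not affect the algorithm, so we take $\min_k\rho_{jk}=0$. We write $\Delta$ for the set of distributions on the reproducing alphabet, $\|\cdot\|$ for the $\ell^1$ norm, $I(\cdot\|\cdot)$ for divergence, and $\mathsf E$ for averaging over $j$ with weights $p_j$. Logarithms are natural unless marked. Products and inequalities of vectors are coordinatewise, and a dot denotes the scalar product.

With $a_{jk}=\exp(s\rho_{jk})$, put
$$
y_j(q)=\sum_k a_{jk}q_k,\qquad F(q)=-\mathsf E\log y_j(q).
$$
The function $F$ is nonnegative, convex, and lower semicontinuous on $\Delta$. Its minimum is the intercept of the supporting line of slope $s$ to the $R(d)$ curve [1], [2]. Let $q^*$ be a minimizer and $e(q)=F(q)-F(q^*)$. Define
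$$
Q_{k|j}(q)=\frac{a_{jk}q_k}{y_j(q)},\qquad c_k(q)=\mathsf E\frac{a_{jk}}{y_j(q)},\qquad q_k^+=\mathsf E\,Q_{k|j}(q)=q_kc_k(q).
$$
Blahut's algorithm starts from a strictly positive $q^{(1)}$ and sets $q^{(n+1)}=(q^{(n)})^+$. Write
$$
e_n=e(q^{(n)}),\qquad \Lambda=\max_k\log(1/q_k^{(1)})\ge\log m .
$$

We need two facts from [1]. For $q>0$, substitution gives
$$
F(q)-F(q^+)=I(q^+\|q)+\mathsf E\,I(Q_j(q)\|Q_j(q^+)). \tag{1}
$$
Also, for any $x\in\Delta$ with $F(x)<\infty$,
$$
F(q)-F(x)\le I(x^+\|q)-I(x^+\|q^+). \tag{2}
$$
Indeed, $I(x^+\|q^+)\le\mathsf E\,I(Q_j(x)\|Q_j(q))=F(x)-F(q)+\sum_kx_k^+\log(x_k/q_k)$, and the last sum is at most $I(x^+\|q)$.

Thus $e_n$ is nonincreasing, and (2) with $x=q^*$ gives
$$
\sum_n e_n\le\Lambda. \tag{3}
$$
Taking $x=q^{(l-1)}$ in (2) shows that $\sum_kq_k^{(l)}\log(1/q_k^{(n)})$ is nonincreasing for $1\le n\le l$. Hence
$$
M_k^{(n)}\log(1/q_k^{(n)})\le\Lambda,\qquad\text{where } M_k^{(n)}=\sup_{l\ge n}q_k^{(l)}. \tag{4}
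$$

Our subject is the pair of lengths
$$
L=\sum_n\|q^{(n+1)}-q^{(n)}\|,\qquad L'=\sum_n\mathsf E\|Q_j(q^{(n+1)})-Q_j(q^{(n)})\|.
$$
By (1) and Pinsker's inequality,
$$
\max(L,L')\le\sqrt2\,S,\qquad S=\sum_n\sqrt{e_n-e_{n+1}}. \tag{5}
$$
The bounds will involve the number
$$
W=\min\Big\{2^m,\ \sum_{i=1}^{r+1}2^i\binom mi\Big\},
$$
which is at least $2m$ and equals $2^m$ if $r=\infty$.

By a *face minimum* of a function on $\Delta$ we mean its minimum over the distributions supported in some nonempty set of letters.

*Lemma 1:* If $r<\infty$, then for each $q\in\Delta$ there is $w\in\Delta$ with $y(w)=y(q)$, $w\le mq$, and at most $r+1$ nonzero coordinates. For any $r$, a continuous function on $\Delta$ that depends only on $y(q)$ has at most $W$ distinct face minima.

*Proof:* By Carathéodory's theorem, $q$ is a mixture of at most $m$ vertices of the polytope $\{w\in\Delta:y(w)=y(q)\}$. Each vertex has at most $r+1$ nonzero coordinates, and one has weight at least $1/m$. Applying this to a minimizer on a face shows that every face minimum is the minimum on a face with at most $r+1$ letters. In any case there are fewer than $2^m$ faces. ∎

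*Lemma 2:* Let $\Phi$ be continuous and convex on $\Delta$, and let $\min\Phi\le f<\Phi(q)$. Then $q=(1-\lambda)z+\lambda w$ with $0<\lambda\le1$ and $z,w\in\Delta$, where $\Phi(z)\le f$ and some face minimum of $\Phi$ lies in $(f,\Phi(w)]$.

*Proof:* By compactness there is a least $\lambda\in[0,1]$ such that $(1-\lambda)z\le q$ for some $z$ with $\Phi(z)\le f$. It is positive since $\Phi(q)>f$, and it determines $w$. Suppose that some $z'$ supported in the support of $w$ had $\Phi(z')\le f$. Then $(1-\lambda)z+\delta z'\le q$ for small $\delta>0$, and by convexity $\lambda$ could be reduced to $\lambda-\delta$. So the minimum on this face exceeds $f$. ∎

Finally, let $\phi(t)=t-1-\log t$ and $\psi(t)=\phi(1+|t|)$. The function $\psi$ is even, convex, and 1-Lipschitz, with $\psi(1/2)>1/11$. Comparing derivatives gives
$$
\psi(t)\le\phi(1+t)\quad(t>-1),\qquad \phi(1+t)\le3\psi(t)\quad(t\ge-\tfrac12), \tag{6}
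$$
$$
\psi(\tau t)\le\max(\tau,\tau^2)\,\psi(t)\quad(\tau\ge0). \tag{7}
$$

## III. THE LENGTH OF THE ITERATION

**Theorem 1:** If the reproducing alphabet is finite, then for every source, loss matrix, slope, and strictly positive start,
$$
\max(L,L')\le44\sqrt{\Lambda W\log_2W}\le44\sqrt{\Lambda\,m\,2^m}.
$$
In particular, $q^{(n)}$ converges to a minimizer of $F$.

*Proof:* For $i\ge0$ let $\epsilon_i=2^{-i}\Lambda$, and consider the block of consecutive indices
$$
N_i=\{n:\epsilon_i/2<e_n\le\epsilon_i\}.
$$
Put $E_i=2^{-i}|N_i|$. By (3), and by the Cauchy–Schwarz inequality within each block,
$$
\sum_iE_i\le2,\qquad S\le\sqrt\Lambda\sum_i\sqrt{E_i}. \tag{8}
$$
The main step is to show that, for every integer $\nu\ge5$,
$$
E_i\le3m^22^{-\nu}\quad\text{for all but at most }8\nu W\text{ values of }i. \tag{9}
$$
To do so, we find for most blocks a distribution $x$ that is substantially better than the current iterate, with $x^+$ close in divergence to the next iterate. Fix $\nu$ and put $\eta=4^{-\nu}$.

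*1) The exceptional blocks.* Let $\zeta_j(q)=y_j(q)/y_j(q^*)$ and $\ell(q)=1-\mathsf E\zeta_j(q)$. By monotone convergence, $\ell(q)$ is the derivative of $F$ at $q^*$ in the direction $q-q^*$. So $\ell$ is affine and nonnegative on $\Delta$, and
$$
e(q)=\ell(q)+\mathsf E\,\phi(\zeta_j(q)).
$$
We remove the logarithmic singularity by setting
$$
H(q)=\ell(q)+\mathsf E\,\psi(\zeta_j(q)-1).
$$
This function is convex and continuous, depends only on $y(q)$, and satisfies $0\le H\le e$.

If $W=2^m$, put $w^{(n)}=q^{(n)}$. Otherwise, obtain $w^{(n)}$ from $q^{(n)}$ by Lemma 1. Let $J_n$ be the support of $w^{(n)}$, and let
$$
K_n=\{k\in J_n:q_k^{(n+1)}\ge\eta M_k^{(n+1)}\}.
$$
Label each nonempty block by the pair $(J_n,K_n)$ of its first index $n$. There are at most $W$ labels. Call a nonempty block $N_i$ *regular* if

- (a) $i\ge4\nu$;
- (b) no face minimum of $H$ lies in $(\eta\epsilon_i,\,4\epsilon_i/\eta^2]$;
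- (c) some nonempty block $N_{i'}$ with $i'\ge i+3$ has the same label.

Each face minimum violates (b) for at most $6\nu+2$ values of $i$, and at most three blocks of each label violate (c). By Lemma 1, the number of nonempty blocks that are not regular is at most $4\nu+(6\nu+5)W\le8\nu W$.

Now let $N_i$ be regular, and let $n,n'$ be the first indices of $N_i,N_{i'}$. Abbreviate
$$
\epsilon=\epsilon_i,\quad q=q^{(n)},\quad w=w^{(n')},\quad M=M^{(n+1)}.
$$
Then $e(q)\le\epsilon\le\eta^2\Lambda$ and $e(w)=e_{n'}\le\epsilon/8$.

*2) A distribution almost dominated by $q$.* There is $z\in\Delta$ with
$$
H(z)\le\eta\epsilon,\qquad(1-\eta)z\le q. \tag{10}
$$
If $H(q)\le\eta\epsilon$, take $z=q$. Otherwise, Lemma 2 and (b) give $q=(1-\lambda)z+\lambda z'$ with $H(z)\le\eta\epsilon$ and $H(z')>4\epsilon/\eta^2$. Here $\ell(z')\le\ell(q)/\lambda$ and
$$
\zeta_j(z')-1=\frac2\lambda\cdot\frac{(\zeta_j(q)-1)-(1-\lambda)(\zeta_j(z)-1)}2 .
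$$
By (7) and convexity, $H(z')\le2\lambda^{-2}(H(q)+H(z))\le4\epsilon/\lambda^2$. Hence $\lambda<\eta$, which proves (10).

*3) A comparison distribution.* Although $H(z)$ is small, $e(z)$ need not be. We therefore use
$$
x=(1-2\eta)z+\eta q+\eta w.
$$
For each $j$, which we omit from the notation,
$$
\phi(\zeta(x))\le11\log(1/\eta)\,\psi(\zeta(z)-1)+\eta\,\phi(\zeta(q))+\phi(\zeta(w)). \tag{11}
$$
If $\zeta(z)\ge1/2$, this follows from convexity and (6). If $\zeta(z)<1/2$ and $\zeta(x)\ge1$, replacing $\zeta(z)$ by $1$ increases the left side, and convexity applies again. In the remaining case, $\eta t\le\zeta(x)<1$ with $t=\min(1,\zeta(w))$, so
$$
\phi(\zeta(x))\le\phi(\eta t)\le\phi(\zeta(w))+\log(1/\eta),
$$
while $11\psi(\zeta(z)-1)>1$. This proves (11). Averaging, adding the affine terms, and using $\eta\le2^{-10}$, we obtain
$$
e(x)\le11\log(1/\eta)H(z)+\eta\,e(q)+e(w)\le\epsilon/4. \tag{12}
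$$

*4) Its divergence from the next iterate.* By (10), $x\le q+\eta w$, so $\|x-q\|\le2\eta$. By (1), both $\|x^+-x\|$ and $\|q^+-q\|$ are at most $\sqrt{2\epsilon}$. Since $m\Lambda\ge2\Lambda>1$,
$$
\|x^+-q^+\|\le2\eta(1+\sqrt{2\Lambda})\le4\eta m\Lambda. \tag{13}
$$
From $x\ge\eta q$ and $x\ge\eta w$ we get $c(x)\le c(q)/\eta$ and $c(x)\le c(w)/\eta=c(q^{(n')})/\eta$. Thus
$$
x^+\le q^+/\eta+w\,c(q^{(n')}).
$$
The last vector vanishes outside $J_{n'}=J_n$ and is at most $mq^{(n'+1)}$. For $k\in K_n$ we have $q_k^{(n'+1)}\le M_k\le q_k^+/\eta$. For $k\in J_n\setminus K_n$, equality of the labels gives $q_k^{(n'+1)}<\eta M_k^{(n'+1)}\le\eta M_k$. Therefore
$$
x^+\le(2m/\eta)\,q^++m\eta M. \tag{14}
$$

Consider the term $x_k^+\log(x_k^+/q_k^+)$. If $x_k^+\le(4m/\eta)q_k^+$, it is at most
$$
\max(x_k^+-q_k^+,0)\,\big(1+\log(4m/\eta)\big).
$$
Otherwise (14) gives $x_k^+\le2m\eta M_k$, and by (4) the term is at most $2m\eta\Lambda$. Summing, with (13) and $1+\log m\le m$, we find
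$$
I(x^+\|q^+)\le2\eta m^2\Lambda\,\big(2+\log(4/\eta)\big).
$$

*5) Summation.* Add (2) over the iterates of the block other than the first. By (12), this gives $(|N_i|-1)\epsilon/4\le I(x^+\|q^+)$. Hence, as $\nu\ge5$,
$$
E_i\le\eta^2+8\eta m^2\big(2+\log(4/\eta)\big)\le3m^22^{-\nu},
$$
and (9) is proved.

Arrange the nonzero $E_i$ in decreasing order, and let $\nu_0=\lfloor3\log_2W\rfloor\ge6$. Apply (8) and the Cauchy–Schwarz inequality to the first $8\nu_0W$ terms, and (9) to each later group of $8W$ terms. Since $m\le W/2$,
$$
\begin{aligned}
\sum_i\sqrt{E_i}&\le\sqrt{16\nu_0W}+8\sqrt3\,mW\sum_{\nu\ge\nu_0}2^{-\nu/2}\\
&\le\sqrt{48W\log_2W}+34\sqrt W\le31\sqrt{W\log_2W}.
\end{aligned}
$$
The bound now follows from (5) and (8). A sequence of finite length converges, and its limit minimizes $F$ by (3) and lower semicontinuity. ∎

For bounded losses, Lemma 2 can be applied to $F$ itself. It yields an explicit inequality of Łojasiewicz type between consecutive face minima, which we integrate in the usual way (cf. [12]).

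**Theorem 2:** If the reproducing alphabet is finite and $\Omega=\sup_{j,k}|s|\rho_{jk}<\infty$, then for every strictly positive start,
$$
\max(L,L')\le40(1+\Omega)W.
$$

*Proof:* Now $\exp(-\Omega)\le y_j\le1$, so $F$ is continuous and $0\le F\le\Omega$. Its least and greatest values are face minima, the latter being attained at a vertex.

Consider a step $q\to q^+$ with $\delta=F(q)-F(q^+)>0$. By Lemma 1, the interval $[F(q^+),F(q)]$ contains a face minimum for at most $2W$ such steps. Together they contribute at most $2W\sqrt\Omega\le(1+\Omega)W$ to $S$.

For any other step, $f<F(q^+)<F(q)<f'$ with $f,f'$ consecutive face minima. Put $\alpha=F(q)-f$ and $\beta=f'-F(q)$. Lemma 2 gives $q=(1-\lambda)z+\lambda w$ with $F(z)\le f$ and $F(w)\ge f'$, so $0<\lambda<1$. Set
$$
\xi_j=1-\frac{y_j(z)}{y_j(q)},\qquad A=-\mathsf E\xi_j,\qquad\tau=\frac{1-\lambda}\lambda .
$$
Then $y_j(w)/y_j(q)=1+\tau\xi_j$, and
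$$
F(z)-F(q)=\mathsf E\phi(1-\xi_j)-A,\qquad F(w)-F(q)=\mathsf E\phi(1+\tau\xi_j)+\tau A.
$$
The first identity gives $A\ge\alpha+\mathsf E\psi(\xi_j)$. For $1+t\ge\exp(-\Omega)$ we have $\phi(1+t)\le\max(3,11\Omega)\psi(t)$, by (6) and $\psi(1/2)>1/11$. The second identity and (7) therefore give
$$
\beta\le11(1+\Omega)\max(\tau,\tau^2)A\le11(1+\Omega)\max\{\tau A,(\tau A)^2/\alpha\}. \tag{15}
$$

Consider the channel with binary output that sends $k$ to $1$ with probability $\lambda w_k/q_k$. The output $1$ has probability $\lambda$ under $q$ and $\lambda^+=\lambda(1-\tau A)$ under $q^+$. Note that $1-\lambda^+=(1-\lambda)(1+A)$. By (1), data processing, and Taylor's formula for the binary divergence,
$$
\delta\ge\frac{(\lambda-\lambda^+)^2}{2\lambda(1-\lambda^+)}=\frac{\tau A^2}{2(1+A)}\ge\frac{\alpha\min(\beta,\sqrt{\alpha\beta})}{22(1+\Omega)^2}.
$$
The last inequality uses (15) and $A/(1+A)\ge\alpha/(1+\Omega)$.

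Put $g=f'-f$, $\theta=\alpha/g$, and $\theta^+=\theta-\delta/g$. We have shown that $g^2\theta^{3/2}(1-\theta)\le22(1+\Omega)^2\delta$. Since $g\le\Omega$, also $g^2\theta^{3/2}(1-\theta^+)\le25(1+\Omega)^2\delta$. Thus
$$
\sqrt\delta=\frac{g(\theta-\theta^+)}{\sqrt\delta}\le5(1+\Omega)\int_{\theta^+}^{\theta}t^{-3/4}(1-t)^{-1/2}\,dt.
$$
The integral over $(0,1)$ is less than $5.4$, so all steps between $f$ and $f'$ together contribute at most $27(1+\Omega)$. Hence $S\le28(1+\Omega)W$, and (5) completes the proof. ∎

We turn to the lower bound.

**Theorem 3:** Let $17\le r\le m$. There are a source with at most $r$ equiprobable letters and a loss matrix with $m$ columns and entries in $[0,1]$ such that, for $s=-1$ and the uniform start,
$$
L\ge2^{-5}\lfloor2m/r\rfloor^{\,r/16-1}.
$$
In particular, $L\ge2^{m/16-6}$ is possible for every $m\ge17$.

The proof uses two lemmas. The first shows that Blahut's sequence can follow the entropically regularized path of a linear program; the link between such paths and proximal methods is classical [13]. The second supplies a small program whose path zigzags very often. The zigzag is modeled on the long regularization paths of Torralba and of Bolte and Pauwels (see [14]). The economy of a recursive description with auxiliary variables is familiar from [15], and the use of widely separated scales from [16].

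*Lemma 3:* Let $\Gamma$ be a $\nu\times m$ matrix such that $\mathcal P=\{q\in\Delta:\Gamma q=0\}$ is nonempty, and let $g\in\mathbb R_+^m$. Let $\pi(t)$ be the minimizer on $\mathcal P$ of
$$
\Psi_t(q)=t\,g\cdot q+\sum_kq_k\log q_k .
$$
For small $\gamma>0$ there are problems with $2\nu+1$ source letters of probability $p=1/(2\nu+1)$ each, $s=-1$, and losses in $[0,1]$, whose iterates from the uniform start satisfy, for every fixed $t>0$,
$$
q^{(n(t))}\to\pi(t)\quad\text{as }\gamma\to0,\qquad n(t)=1+\lfloor t/(p\gamma^3)\rfloor.
$$

*Proof:* As rows of $(a_{jk})$ take $1\pm\gamma\Gamma_i$, for each row $\Gamma_i$ of $\Gamma$, and $1-\gamma^3g$. Dividing each row by its maximum gives losses in $[0,1]$ for small $\gamma$. This changes neither the iterates nor $e_n$, so we compute with the undivided rows. Then
$$
F(q)=-p\sum_i\log\big(1-\gamma^2(\Gamma_iq)^2\big)-p\log(1-\gamma^3g\cdot q).
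$$
Since $\mathcal P$ is nonempty, $\min F=O(\gamma^3)$, and so
$$
\gamma^2\|\Gamma q^{(n)}\|^2=O(e_n+\gamma^3). \tag{16}
$$
Direct computation gives
$$
c_k(q)-1=-2p\gamma^2\sum_i\frac{(\Gamma_iq)(\Gamma_{ik}-\Gamma_iq)}{1-\gamma^2(\Gamma_iq)^2}-p\gamma^3\frac{g_k-g\cdot q}{1-\gamma^3g\cdot q}.
$$
Let $V$ be the span of the rows of $\Gamma$ and the all-ones vector. By (16), the vector $\log c(q^{(n)})+p\gamma^3g$ is within $O(\gamma^2e_n+\gamma^5)$ of $V$, uniformly in $n$. Summing and using (3), we see that $\log q^{(n(t))}+tg$ is within $O(\gamma^2)$ of $V$. Moreover $e_{n(t)}\le(\log m)/n(t)=O(\gamma^3)$, so (16) gives $\Gamma q^{(n(t))}\to0$.

Let $\bar q\in\mathcal P$ be a limit point of $q^{(n(t))}$. As $\bar q-\pi(t)$ is orthogonal to $V$, along the corresponding subsequence
$$
\Psi_t(\bar q)=\lim\,\bar q\cdot(\log q^{(n(t))}+tg)=\lim\,\pi(t)\cdot(\log q^{(n(t))}+tg)\le\Psi_t(\pi(t)).
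$$
Strict convexity gives $\bar q=\pi(t)$. ∎

Put $\sigma_i=1$ for even $i$ and $\sigma_i=0$ for odd $i$, and let $x_i=(1,i,\sigma_i)$. For $0\le b\le1$ define the linear form
$$
\chi_{i,b}(\lambda,h,v)=h-i\lambda+b(v-\sigma_i\lambda).
$$

*Lemma 4:* Let $B\ge2$ and $l\ge0$ be integers, $N=2B^l$, and $0<\theta\le1$. There are a cone $Z$, cut out of $\mathbb R_+^{2+4Bl}$ by $4l$ homogeneous linear equations, linear maps $X$ into $\mathbb R^3$ and $G$ into $\mathbb R$ with nonnegative coefficients, and numbers $0<t_0<\dots<t_{N-1}$, such that:

- (i) $\|z\|\le C\|Xz\|$ on $Z$, for some constant $C$;
- (ii) $\chi_{i,b}(Xz)+t_iGz\ge0$ on $Z$, for all $0\le i<N$ and $0\le b\le1$;
- (iii) for each $i<N$, some $z_i\in Z$ has $Xz_i=x_i$ and $t_iGz_i<\theta$.

*Proof:* For $l=0$ take $Z=\mathbb R_+^2$, $X(u,u')=ux_0+u'x_1$, $G(u,u')=u$, $t_0=\theta/2$, and $t_1=1$.

Suppose the objects are given for $l$. Rescaling $G$ and the $t_i$ reciprocally, we may assume $Gz_i\le1$ for all $i$. For $a=0,\dots,B-1$ adjoin four nonnegative variables, written $g_a$, $\lambda_a-g_a$, $h_a$, $v_a$. Put $\xi_a=(\lambda_a,h_a,v_a)$ and impose the four equations
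$$
\sum_a\xi_a=Xz,\qquad\sum_ag_a=Gz.
$$
With $\kappa=1+t_{N-1}$, define
$$
\bar X=\sum_a\kappa^a(\lambda_a,\,h_a+aN\lambda_a,\,v_a),\qquad
\bar G=\sum_a(\delta_ag_a+\gamma_a\|\xi_a\|),\qquad
\bar t_{aN+i}=\frac{\kappa^at_i}{\delta_a}.
$$
Here $\|\xi_a\|=\lambda_a+h_a+v_a$ is linear in the variables. The positive numbers $\delta_0,\gamma_0,\delta_1,\gamma_1,\dots$ are chosen in that order, each sufficiently small. In particular, this makes the new times increase.

The new variables sum to $\|Xz\|\le\|\bar X\|$, so (i) persists.

For (ii), fix $a,i,b$, and write $\chi=\chi_{i,b}$ and $\bar t=\bar t_{aN+i}$. Since $N$ is even, $\sigma_{aN+i}=\sigma_i$. It therefore suffices to prove, for each $a'$,
$$
\kappa^{a'}\big[\chi(\xi_{a'})+(a'-a)N\lambda_{a'}\big]+\bar t\,\big(\delta_{a'}g_{a'}+\gamma_{a'}\|\xi_{a'}\|\big)\ge\kappa^a\big[\chi(\xi_{a'})+t_ig_{a'}\big]. \tag{17}
$$
Indeed, the left sides sum to $\chi_{aN+i,b}(\bar X)+\bar t\bar G$, and the right sides sum to $\kappa^a[\chi(Xz)+t_iGz]\ge0$.

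For $a'=a$, (17) follows from the definition of $\bar t$. For $a'>a$, the first bracket is at least $\chi(\xi_{a'})$. It is also at least $\lambda_{a'}\ge g_{a'}$, because $i+\sigma_i\le N-1$. So (17) follows from $\kappa^{a'}\ge\kappa^a(1+t_i)$. For $a'<a$, the terms not containing $\bar t$ are bounded in absolute value by a fixed multiple of $\|\xi_{a'}\|$, uniformly in $i$ and $b$. Since $\gamma_{a'}$ has already been chosen, (17) holds once $\delta_a$ is small enough.

For (iii), take $z=\kappa^{-a}z_i$ and $(\xi_a,g_a)=\kappa^{-a}(x_i,Gz_i)$, with the other new variables zero. Then $\bar X=x_{aN+i}$, and
$$
\bar t\bar G=t_iGz_i+t_i\|x_i\|\gamma_a/\delta_a<\theta
$$
once $\gamma_a$ is small enough. ∎

*Proof of Theorem 3:* Apply Lemma 4 with
$$
B=\lfloor2m/r\rfloor,\quad l=\lfloor(r-9)/8\rfloor,\quad\theta=\beta^2/32,\quad\text{where }\beta=\frac1{16\sqrt N}.
$$
Note that $4Bl+5\le m$. Define the invertible linear map
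$$
U(\lambda,h,v)=\Big(\frac\lambda2+\frac h{4N},\ \ \frac\lambda4-\frac h{8N}+\beta v,\ \ \frac\lambda4-\frac h{8N}-\beta v\Big),
$$
whose coordinates sum to $\lambda$. Each $u=Ux_i$ is a distribution with
$$
\tfrac12\le u_1\le\tfrac34,\qquad u_2\ge u_3\ge\tfrac1{16},\qquad u_2u_3\le\tfrac1{16},\qquad u_2-u_3=2\beta\sigma_i. \tag{18}
$$

For $\tau>0$, let $\mathcal P$ consist of the distributions on $m$ letters of the form $q=(UXz,\tau z,0,\dots,0)$ with $z\in Z$. It is cut out of $\Delta$ by $4l+4$ homogeneous equations, the last of which sets the sum of the unused coordinates to zero. Choose $g\ge0$ so that $g\cdot q=Gz$ on $\mathcal P$. By (i), the vectors $z$ occurring in $\mathcal P$ are bounded independently of $\tau$. Also, $\mathcal P$ contains the normalization of $(Ux_i,\tau z_i,0,\dots,0)$.

Fix $i$, and let $z$ be any limit point, as $\tau\to0$, of the vector in $Z$ representing $\pi(t_i)$. Then $UXz$ is a distribution, so $Xz=(1,h,v)$ for some $h,v$. Writing $\Phi(u)=\sum_{k=1}^3u_k\log u_k$, we get from optimality and (iii)
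$$
\Phi(UXz)+t_iGz\le\Phi(Ux_i)+\theta. \tag{19}
$$
On the other hand, with $u=Ux_i$,
$$
\Phi(UXz)-\Phi(u)=I(UXz\|u)+\alpha(h-i)+\alpha'(v-\sigma_i),
$$
where
$$
\alpha=\frac1{8N}\log\frac{u_1^2}{u_2u_3},\qquad\alpha'=\beta\log\frac{u_2}{u_3}.
$$
By (18), $0\le\alpha'\le32\beta^2=1/(8N)\le\alpha\le1$. The two linear terms thus equal $\alpha\chi_{i,b}(Xz)$ with $b=\alpha'/\alpha$, and by (ii) this is at least $-t_iGz$. Now (19) gives $I(UXz\|Ux_i)\le\theta$, so $\|UXz-Ux_i\|\le\beta/4$.

Choose $\tau$ small, and then $\gamma$ small in Lemma 3. The resulting source has $8l+9\le r$ letters. At the increasing times $n(t_i)$, the difference $q_2-q_3$ is within $\beta/2$ of $2\beta\sigma_i$. Since $\sigma_i$ alternates,
$$
L\ge(N-1)\beta\ge\sqrt N/32\ge2^{-5}B^{l/2}.
$$
As $l\ge(r-16)/8$, the theorem follows. ∎

**Corollary:** Let $L(r,m)$ be the supremum of $L$, from the uniform start, over all sources with at most $r\le\infty$ letters, all loss matrices with $m$ columns, and all slopes. If $\mu=\min(r,m)\ge128$, then
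$$
(2m/\mu)^{\mu/128}\le L(r,m)\le(2m/\mu)^{2\mu}.
$$

*Proof:* Put $Y=2m/\mu\ge2$. Theorem 3 gives $L(r,m)\ge\lfloor Y\rfloor^{\mu/16-6}\ge Y^{\mu/128}$, because $\lfloor Y\rfloor\ge\sqrt Y$. If $r\ge m$, then $W\le2^m=Y^\mu$. If $r<m$, the standard estimate for binomial sums gives $W\le(3Y)^{r+1}\le Y^{3\mu}$. Since $\Lambda=\log m\le\log_2W$, Theorem 1 yields $L\le44\sqrt W\log_2W\le Y^{2\mu}$. ∎

## IV. DISCUSSION

For a finite reproducing alphabet and a fixed start, the convergence established in [1] is absolute, with one bound valid for all sources, losses, and slopes. In particular, although no uniform convergence time exists, there are at most $44\sqrt{\Lambda m2^m}/\delta$ nonoverlapping time intervals over which the distribution changes by $\delta$ or more. From the uniform start, the worst-case length is polynomial in $m$ for a fixed source alphabet, and exponential when the two alphabets have comparable sizes.

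The upper bounds use the source only through averages, so they hold with $W=2^m$ for an arbitrary source probability space. They apply equally to the EM algorithm for the weights of a mixture of $m$ known positive densities, which is the same iteration.

Two questions remain open. The constant in the exponent is not determined: for unrestricted sources we have placed it between $1/16$ and $1/2$. Also, Theorem 1 depends on the start and Theorem 2 on $\Omega$, and we do not know whether a single bound in terms of $m$ can dispense with both.
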